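# On the Growth Rate in the Multiplicative Erdős Discrepancy Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Bras, Gomes and Selman showed that the longest completely multiplicative ±1 sequence of discrepancy 3 has 127,645 terms. Tao later proved that the corresponding length is finite for every discrepancy, and McNamara obtained a rate given by a small power of an iterated logarithm. In this paper, we prove that for every $\varepsilon>0$ and every $N\ge N_0(\varepsilon)$, each multiplicative ±1 sequence of length $N$ has discrepancy greater than $(\log N)^{1/2-\varepsilon}$ on homogeneous arithmetic progressions. Hence a multiplicative sequence of discrepancy $C$, and in particular a completely multiplicative one, has at most $\exp(C^{2+o(1)})$ terms as $C\to\infty$. The proof is unconditional.

## 1 Introduction

A discrepancy problem asks how evenly a two-coloring can split all the sets of a given family at once. In the problem of Erdős, the sets are the homogeneous arithmetic progressions $\{d,2d,\dots,md\}$. The discrepancy of $f:\{1,\dots,N\}\to\{\pm1\}$ is
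$$\operatorname{disc}(f)=\max_{md\le N}\Big|\sum_{i\le m}f(id)\Big|.$$
The sequence is *multiplicative* if $f(ab)=f(a)f(b)$ for coprime $a,b$, and *completely multiplicative* if this holds for all $a,b$. As in [9], let $\mathcal E_2(C)$ be the least length at which every completely multiplicative sequence has discrepancy greater than $C$.

The main theorem of Le Bras, Gomes and Selman [9] is $\mathcal E_2(3)=127{,}646$. Konev and Lisitsa [8] obtained the same value, also for multiplicative sequences. Tao [16] proved that every infinite ±1 sequence has unbounded discrepancy. The remaining question is the rate. The examples of Borwein, Choi and Coons [1] are completely multiplicative with discrepancy $O(\log N)$, and Erdős expected this order to be the smallest possible.

**Conjecture 1.** Every ±1 sequence of length $N$ has discrepancy $\gg\log N$.

The best published rate that we know for all large lengths is due to McNamara [12]. For completely multiplicative sequences it gives $(\log\log N)^{1/484-o(1)}$. Klurman, Mangerel, Pohoata and Teräväinen [7] obtained logarithmic growth for a fixed Dirichlet character modified at finitely many primes. We prove the following.

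**Theorem 1.** *For every $\varepsilon>0$ and every $N\ge N_0(\varepsilon)$, each multiplicative $f:\{1,\dots,N\}\to\{\pm1\}$ satisfies*
$$\operatorname{disc}(f)>(\log N)^{1/2-\varepsilon}.$$
*In particular, $\mathcal E_2(C)\le\exp(C^{2+o(1)})$ as $C\to\infty$.*

The sequence may depend on $N$. Like Tao, we first show that a sequence of small discrepancy resembles a character, and then exclude such sequences.

The first step needs strong two-point estimates. After the work of Helfgott and Radziwiłł [4] and Pilatte [14], Lichtman [10] and Hughes [5] obtained a saving of $(\log N)^{1-\varepsilon}$ in the two-point Chowla problem. Their correlation theorems require a factor of Möbius type, so we prove the estimate we need from the start.

Several ideas are borrowed. Dilating a determinant equation by shared auxiliary primes is a device of OpenAI [13], refined by Lü, Wang and Wu and in [10, 5]. These works also use the fact that a congruence can fix the choice of auxiliary primes. The sieve for pairs of exceptional integers follows [10, 5]. In place of their path counting, we use a second Cauchy–Schwarz step and a random submatrix bound in the spirit of [15]. Our major arc argument follows Matomäki and Radziwiłł [11]. The last step is a uniform version of the rotation trick of [7] and the digit argument of [1].

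Section 2 fixes the parameters and lists the quoted results. Section 3 bounds determinant sums, and Section 4 applies this bound to test sequences. Section 5 extracts a character. Section 6 gives a rule for constructing large sums of modified characters, and Section 7 proves Theorem 1.

## 2 Problem Formulation

Fix $0<\varepsilon<1/10$, let $N$ be large, and put $L=\log N$. We assume throughout, for a contradiction, that $f$ is multiplicative and
$$\operatorname{disc}(f)\le C:=L^{1/2-\varepsilon}.\tag{1}$$
Implied constants may depend on $\varepsilon$. We write $e(\theta)=\exp(2\pi i\theta)$, and $\omega(n)$ for the number of distinct prime factors of $n$. An unadorned $\|\cdot\|$ is the $\ell^2$ norm of a vector or the operator norm of a matrix. Set
$$W=L^{100},\quad E=L^{1000},\quad P=\exp((\log L)^2),\quad Z=\exp(L^{1/2-\varepsilon/4}),\quad X=PEN^{9/10}.$$
Note that $P$ exceeds every fixed power of $L$.

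Let $K=4000$. Let $\mathcal S$ consist of the products of one prime from each interval $(2^iL^{1/4},2^{i+1}L^{1/4}]$, $1\le i\le K$. Let $Q$ be the product of all the primes in these intervals. Then $s\asymp E$ for $s\in\mathcal S$, and
$$EL^{-o(1)}\le|\mathcal S|\ll E,\qquad \log Q\ll L^{1/4}.$$

**Definition 1.** A real sequence $v$ is *marked* if $v(sk)=f(s)g(k)$ for $s\in\mathcal S$ and $(k,Q)=1$, and $v$ vanishes elsewhere. Here $g$ is supported on $1\le k\ll X/E$, with $\|g\|^2\ll X/E$ and $|g|\le L^{O(1)}$.

We use the fundamental lemma of the sieve, standard upper bound sieves [6, Ch. 6], and the following results.

**(A) Matrix moments** [2, Theorem A.1]. For independent positive semidefinite $d\times d$ random matrices $A_j$, with $d\ge3$ and $R\ge2\log d$,
$$\Big(\mathbb E\Big\|\sum A_j\Big\|^R\Big)^{1/R}\ll\Big\|\sum\mathbb EA_j\Big\|+R\big(\mathbb E\max_j\|A_j\|^R\big)^{1/R}.$$

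**(B) Bilinear sums** [6, Ch. 13]. If $(r,q)=1$ and $|\theta-r/q|\le q^{-2}$, the matrix $(e(\theta mn))_{|m|\le M_1,|n|\le M_2}$ has squared norm $\ll(M_1M_2/q+M_1+M_2+q)\log 2q$.

**(C) Dirichlet polynomials** [11, Lemmas 6, 8, 9]. Let $V(\tau)=\sum_{n\le M}c_nn^{-i\tau}$, and let $\mathcal U\subset[-T,T]$ be 1-separated, with $T\ge3$. Then
$$\int_{-T}^T|V|^2\ll(T+M)\sum|c_n|^2,\qquad \sum_{\tau\in\mathcal U}|V(\tau)|^2\ll(M+|\mathcal U|\sqrt T)\log T\sum|c_n|^2.$$
If $|c_p|\le1$, $A\ge1$, and $|\sum_{P<p\le2P}c_pp^{-i\tau}|\ge P/A$ on $\mathcal U$, then
$$|\mathcal U|\ll A^2\exp\Big(\frac{2\log T}{\log P}(\log2A+\log\log T)\Big).$$

**(D) Halász's theorem** [17, Ch. III.4]. For multiplicative $G$ with $|G|\le1$,
$$\frac1y\Big|\sum_{n\le y}G(n)\Big|\ll(1+\mathfrak D)e^{-\mathfrak D}+(\log y)^{-1/2},\qquad \mathfrak D=\min_{|\tau|\le\log y}\sum_{p\le y}\frac{1-\Re\, G(p)p^{i\tau}}p.$$

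**(E) Exponential sums.** For each $\delta>0$, Euler summation and van der Corput's estimates [6, Ch. 8] give $c>0$ such that, for $N^\delta\le z\le N$, $q\le W^4$ and $|\tau|\le N^3$,
$$\sum_{\substack{z<n\le ez\\ n\equiv r\ (q)}}n^{i\tau-1}=\frac1q\int_z^{ez}w^{i\tau-1}dw+O(N^{-c}).$$
For a character $\psi$ modulo $q$ and $\sigma>1$, we also have $L(\sigma+it,\psi)\ll\log2q+\log^{2/3}(|t|+3)$, unless $\psi$ is principal and $|t|<1$. This is the Vinogradov–Korobov bound; see [3, Theorem 1].

## 3 Determinant Sums

Fix $B\in[P,Z]$ and put $Y=PB^2$. A *label* is a triple of primes $\lambda=(a,b,c)$ with $a\in(P,2P]$ and $b,c\in(B,2B]$. We write $\ell=abc$, and $\ell'=a'b'c'$ for a second label $\lambda'$.

**Lemma 1.** *Suppose that $\kappa(\lambda,\lambda',t)$ vanishes unless $|t|\le Y^2$, the six primes are distinct, and $(t,\ell\ell')=1$. Suppose also that, uniformly in the labels and in $\theta$,*
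$$\sum_t|\kappa(\lambda,\lambda',t)|\ll W^4,\qquad \Big\|\Big(\sum_t\kappa(\lambda,\lambda',t)e(\theta t)\Big)_{\lambda,\lambda'}\Big\|\ll YL^{-49}.$$
*Then every marked $v$ satisfies*
$$\sum_{\lambda,\lambda',x,y}\kappa(\lambda,\lambda',\ell x-\ell'y)\,v(x)v(y)\ll XYL^{-49}.$$

*Proof. Step 1: separating the primes.* Number the six entries of $(\lambda,\lambda')$ in order. Color all primes independently and uniformly with six colors, and keep a pair if its $i$th prime has color $i$ for every $i$. Each pair in the support of $\kappa$ is kept with probability $6^{-6}$. We are only deleting rows and columns, so the hypotheses persist. We may therefore fix a coloring. The $i$th prime lies in $(P_i,2P_i]$, where $P_i\in\{P,B\}$ and $\prod P_i=Y^2$.

*Step 2: a shared dilation.* For $p\mid Q$, take independent pairs $(\xi_p,\xi'_p)\in\{0,1\}^2$ with both means $1/2$ and $\mathbb E\xi_p\xi_p'=1/8$. Extend $\xi,\xi'$ multiplicatively. For $s,s'\in\mathcal S$ with $j=\omega(\gcd(s,s'))$,
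$$\mathbb E\,\xi(s)\xi'(s')\cdot\#\{D\mid Q:(D,ss')=1\}=4^{-K}2^{-j}\cdot2^{\omega(Q)-2K+j}=16^{-K}2^{\omega(Q)}.$$
Insert this identity into our sum, with $x=sk$ and $y=s'k'$. It suffices to treat fixed $\xi,\xi'$, into which we absorb the signs $f(s),f(s')$.

Put $\xi_D(n)=\xi(s)$ if $\gcd(n,Q^2)=Ds$ with $s\in\mathcal S$ and $(D,s)=1$, and put $\xi_D(n)=0$ otherwise. Define $\xi'_D$ likewise. For each $n$, only $O(E)$ values of $D$ occur. Define the matrix
$$T\big((n,\lambda),(n',\lambda')\big)=\sum_{D\mid Q}\xi_D(n)\xi'_D(n')\,\kappa\Big(\lambda,\lambda',\frac{n-n'}D\Big).$$
Let $u(n,\lambda)=g(k)$ if $n=\sigma\ell k$ with $\sigma\mid Q$ and $(k,Q)=1$, and let $u$ vanish otherwise.

The substitution $n=D\ell x$, $n'=D\ell'y$ turns our sum into $16^K2^{-\omega(Q)}u^{\mathsf T}Tu$. Since $\|u\|^2\ll2^{\omega(Q)}XY/E$, it remains to prove
$$|u^{\mathsf T}Tu|\ll EL^{-49}\|u\|^2+X.\tag{2}$$

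*Step 3: two norm bounds.* For fixed $D$, the kernel acts by convolution on the multiples of $D$. Plancherel's theorem bounds its contribution to $w^{\mathsf T}Tw'$ by $O(YL^{-49}\|\xi_Dw\|\|\xi'_Dw'\|)$. Cauchy–Schwarz in $D$ then gives
$$\|T\|\ll EYL^{-49}.\tag{3}$$

Let $I\subseteq\{1,\dots,6\}$ be nonempty. For each $i\in I$, prescribe the $i$th prime $p_i$. Prescribe also the residue modulo $p_i$ of $n$ if $i\le3$, or of $n'$ if $i\ge4$. We claim that any resulting submatrix $T_I$ satisfies
$$\|T_I\|^2\ll W^8E\prod_{i\notin I}P_i.\tag{4}$$
Its absolute row sums are $O(W^4E\prod_{i\ge4,\,i\notin I}P_i)$, and its column sums obey the analogous bound.

Suppose that $I$ contains some $i\ge4$, and fix a row, $\lambda'$ and $t$. Since $p_i\nmid t$, the residue of $n'=n-Dt$ determines $D$ modulo $p_i$. This determines $s=\gcd(n,Q^2)/D$ modulo $p_i$, and hence exactly, because $s<p_i$. So the factor $E$ disappears from the row sums. If $I$ contains some $i\le3$, it disappears from the column sums. The Schur test gives (4).

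*Step 4: random residues.* Let $\Lambda$ be the least power of $Q^2$ exceeding $QY^2$. Restrict $T$ to $0<n\le\Lambda$ and $-\Lambda<n'\le2\Lambda$. Both dimensions are at most $d=3\Lambda Y$. Put $R=\lceil5\log d\rceil\ll\log Z$.

Choose independent uniform residues $r_p$ modulo the label primes. Form $T_r$ by keeping the rows with $n\equiv r_p\pmod p$ for all $p\mid\ell$, and the columns with $n'\equiv r_p\pmod p$ for all $p\mid\ell'$.

First impose only the $i$th condition, say a row condition, on a fixed matrix $A$. Let $A_{p,r}$ consist of its rows with $i$th prime $p$ and $n\equiv r\pmod p$. The restricted matrix $A'$ satisfies
$$A'^*A'=\sum_pA_{p,r_p}^*A_{p,r_p},\qquad \mathbb EA'^*A'\preceq A^*A/P_i.$$
By (A),
$$(\mathbb E\|A'\|^{2R})^{1/R}\ll\|A\|^2/P_i+R\max_{p,r}\|A_{p,r}\|^2.$$
The same holds for a column condition.

The six conditions use independent residues, so we can apply this inequality six times, conditioning each time on the colors not yet treated. Taking a maximum over $(p,r)$ outside an $L^R$ norm costs at most $(2P_i^2)^{1/R}\ll1$. With $T_\emptyset=T$, the bounds (3) and (4) give
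$$(\mathbb E\|T_r\|^{2R})^{1/R}\ll\sum_IR^{|I|}\frac{\max\|T_I\|^2}{\prod_{i\notin I}P_i}\ll E^2L^{-98}+R^6W^8E\ll E^2L^{-98}.$$
Thus $\mathbb E\operatorname{tr}(T_rT_r^*)^R\le d\vartheta^{2R}$ for some $\vartheta\asymp EL^{-49}$.

*Step 5: actual residues.* The vector $u$ is supported where $\ell\mid n$ and $0<n\ll QYX$. Divide its rows into windows $j\Lambda+(0,\Lambda]$, for $0\le j<\lceil X\rceil$. The $j$th window interacts only with columns in $j\Lambda+(-\Lambda,2\Lambda]$.

The matrix $T$ is invariant under translation by $\Lambda$. Hence the part acting on $u$ in this window is $T_{r(j)}$, where $r(j)_p=-j\Lambda\bmod p$.

Expand $\operatorname{tr}(T_rT_r^*)^R$. There are at most $d^{2R}$ terms. Each is a coefficient of size at most $d^{2R}$ times the indicator of a system of congruences. Since $\Lambda$ is coprime to the label primes, the frequency of such a system among our $j$ differs from its probability by at most $1/X$. Also
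$$d^{4R}=\exp(O(L^{1-\varepsilon/2}))=o(X).$$
The mean of $\|T_{r(j)}\|^{2R}$ is therefore at most $2d\vartheta^{2R}$.

By Markov's inequality, $\|T_{r(j)}\|\le e\vartheta$ outside a proportion $2d^{-9}$ of the windows. Each exceptional window contributes at most $d^2L^{O(1)}\le d^3$ to $u^{\mathsf T}Tu$. The others contribute $O(\vartheta\|u\|^2)$ in total. This proves (2). ∎

## 4 Test Sequences

Let $\mathcal R$ be the set of positive integers with no prime factor in $[2,W^2]\cup(P,2P]$. Its density is $\varrho\asymp1/\log L$. Let $\mathcal M$ be the set of integer powers of $e$ in $[N^{1/10},N^{1/5}]$. For $M\in\mathcal M$, put $I_M=\mathcal R\cap(M,eM]$ and
$$\langle u,u'\rangle_M=\frac1\varrho\sum_{m\in I_M}\frac{u(m)\overline{u'(m)}}m,$$
with associated norm $\|\cdot\|_M$.

**Definition 2.** A real function $\alpha$ on $I_M$ is *uniform* if $\|\alpha\|_M\le2$, $|\alpha|\le W^{73}$, and
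$$|\langle\alpha,\psi(m)m^{i\tau}\rangle_M|\le W^{-35}$$
for all characters $\psi$ of modulus at most $W^2$ and all $|\tau|\le N$.

Given a uniform $\alpha_M$ for each $M\in\mathcal M$, define
$$F(smp)=f(s)f(p)\alpha_M(m)\frac Mm,\qquad v(asmp)=f(a)F(smp).\tag{5}$$
Here $s\in\mathcal S$, $m\in I_M$, and $a,p$ are primes with $P<a\le2P$ and $N^{9/10}/M<p\le2N^{9/10}/M$. Both sequences vanish elsewhere.

These factorizations are unique. So $v$ is marked and supported on $n\asymp X$, with $\|v\|^2\ll X$ and $\|F\|^2\ll X/P$.

**Lemma 2.** *Let $v$ be given by (5), let $h$ be an integer with $0<|h|\le L$, and let $P\le B\le Z$. Let $\beta$ be real, bounded by 1, and supported on the primes in $(B,2B]$. Then $G(m)=\sum_b\beta(b)v(bm-h)$ satisfies $\|G\|^2\ll XBL^{-24}$.*

*Proof. Step 1: a determinant equation.* Put $\Gamma(n)=\sum_{bm=n}\beta(b)G(m)$. Then $\|G\|^2=\sum_kF(k)\sum_af(a)\Gamma(ak+h)$, so
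$$\|G\|^4\ll\frac XP\,\Sigma,\qquad \Sigma=\sum_k\Big(\sum_af(a)\Gamma(ak+h)\Big)^2.$$
It suffices to show that $\Sigma\ll XYL^{-49}$.

Write $\gamma(\lambda)=f(a)\beta(b)\beta(c)$. On expanding, $\Sigma$ is the sum of $\gamma(\lambda)\gamma(\lambda')v(x)v(y)$ over labels and integers $k$ with $b\mid a'k+h$ and $b'\mid ak+h$, where
$$b(x+h)=c'(a'k+h),\qquad b'(y+h)=c(ak+h).$$
Eliminating $k$ gives
$$\ell x-\ell'y=t_0:=h\big(cc'(a-a')-\ell+\ell'\big).\tag{6}$$

Conversely, suppose that (6) holds and the six primes are distinct. Then $c'\mid x+h$ and $c\mid y+h$. The integers $n'=b(x+h)/c'$ and $n=b'(y+h)/c$ satisfy $a(n'-h)=a'(n-h)$, which recovers a unique $k$.

Call $(\lambda,\lambda')$ *regular* if its primes are distinct and $(t_0,\ell\ell')=1$. For distinct primes, neither $c$ nor $c'$ divides $t_0$. Irregularity then requires one of
$$a\mid b'-c,\qquad a'\mid c'-b,\qquad b\mid c(a-a')+a'b',\qquad b'\mid c'(a-a')-ab.$$
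Each condition confines $b$ or $b'$ to one class modulo another label prime. So there are $O(Y^2/P)$ irregular pairs, including those with a repeated prime.

A pair with $b\ne b'$ admits $O(X/Y)$ values of $k$. If $b=b'$, then $b\mid a-a'$, so $a=a'$. There are $O(PB^3)$ such pairs, each with $O(X/(PB))$ values of $k$. Hence irregular pairs contribute $O(XYP^{-1/2})$ to $\Sigma$.

*Step 2: minor arcs.* Put $U=\lfloor Y/W^2\rfloor$, $\Delta(z)=\max(0,1-|z|)$, and
$$\mathfrak m(j)=\frac1U\Delta\Big(\frac jU\Big)\sum_{r/q}e(rj/q).$$
The sum runs over the reduced fractions modulo 1 with $q\le W^2$. Thus $|\mathfrak m|\le W^4/U$.

The transform $\widehat{\mathfrak m}(\theta)=\sum_j\mathfrak m(j)e(\theta j)$ is the sum of the translates of $(\sin\pi U\theta/(U\sin\pi\theta))^2$ by these fractions, which are $W^{-4}$-separated. Hence $\widehat{\mathfrak m}\ll1$ everywhere, and $1-\widehat{\mathfrak m}(\theta)\ll W^{-2}$ within distance $W/Y$ of any of the fractions.

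When the six primes are distinct and $(t,\ell\ell')=1$, set
$$\kappa(\lambda,\lambda',t)=\gamma(\lambda)\gamma(\lambda')\big(1_{t=t_0}-\mathfrak m(t-t_0)\big).$$
Set $\kappa=0$ otherwise. Only the operator norm hypothesis of Lemma 1 needs checking.

The deleted terms change an entry of the transformed matrix by $O(W^4/P)$ for a regular pair, and by $O(W^4)$ for an irregular pair. Their Hilbert–Schmidt norm is $O(W^4YP^{-1/2})$. It is therefore enough to prove
$$|1-\widehat{\mathfrak m}(\theta)|\,\big\|(e(\theta t_0))_{\lambda,\lambda'}\big\|\ll YL^{-49}.\tag{7}$$

Choose a reduced fraction with $q\le Y/W$ and $|\theta h-r/q|\le W/(qY)$. If $q\le W$, then $\theta$ is within $W/Y$ of a fraction of denominator at most $W^2$. The trivial norm bound $Y$ then gives (7).

If $q>W$, remove the row and column phases $e(-\theta h\ell)$ and $e(\theta h\ell')$. Split the matrix into at most $Y$ blocks by fixing $b,a',b'$. A block has rows $(a,c)$, columns $c'$, and entries $e(\theta h\,c(a-a')\,c')$.

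The rows with $a=a'$ form a matrix of squared norm at most $B^2=Y/P$. On the other rows, the integers $c(a-a')$ are distinct, since the prime $c$ exceeds $P>|a-a'|$. By (B), the block has squared norm
$$\ll YL(1/q+1/P+q/Y)\ll YL/W.$$
Summing the squared norms of the blocks proves (7).

Lemma 1 now gives
$$\Sigma=\Sigma_0+O(XYL^{-49}),\qquad \Sigma_0=\sum_{\lambda,\lambda',x,y}\gamma(\lambda)\gamma(\lambda')v(x)v(y)\,\mathfrak m(\ell x-\ell'y-t_0).$$
We have restored the deleted $\mathfrak m$-terms, which is justified as follows. For fixed labels, the condition $|\ell x-\ell'y-t_0|\le2U$ matches each $x$ with at most one $y$, and conversely. There are $O(Y^2/P)$ pairs with a repeated prime. For distinct primes, $(\ell x-\ell'y,\ell\ell')>1$ forces $(\ell,y)>1$ or $(\ell',x)>1$, leaving $O(X/P)$ matched pairs. The total cost is $XYL^{O(1)}/P$.

*Step 3: major arcs.* In $\Sigma_0$, fix the fraction $r/q$, the five primes other than $a$, and the classes of $a$ and $x$ modulo $q$. Also confine $a$ to an interval of length $P/W^{10}$. This makes $O(W^{18}Y^2/P)$ pieces, on each of which the phase depends only on $y$.

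Let $t^*$ be the value of $t_0$ at an endpoint of the interval. Put $\delta=1/(XW^{10})$ and, with the above restrictions on $a$ and $x$,
$$S(w)=\sum_{w<ax\le we^\delta}f(a)v(x),\qquad \|S\|_*^2=\int_0^\infty|S(w)|^2\frac{dw}w.$$
Replace $\Delta((\ell x-\ell'y-t_0)/U)$ by
$$\frac1\delta\int_{axe^{-\delta}}^{ax}\Delta\Big(\frac{bcw-\ell'y-t^*}U\Big)\frac{dw}w.$$
The change is $O(LW^{-8})$, and it affects only matched pairs $(x,y)$. By Cauchy–Schwarz, the total error is
$$\ll W^4U^{-1}Y^2\|v\|^2LW^{-8}\ll XY/W.$$

As $y$ varies, the new integrands have disjoint supports in $w$. Each meets the support of $S$ in $dw/w$-measure $O(1/X)$. A piece is therefore $\ll(U\delta)^{-1}\|v\|X^{-1/2}\|S\|_*$, and
$$\Sigma_0\ll XY/W+W^{30}XYP^{-1}\max\|S\|_*.\tag{8}$$

Let $A(\tau)=\sum_af(a)a^{-i\tau}$ and $V(\tau)=\sum_xv(x)x^{-i\tau}$, with the same restrictions. By Plancherel's theorem,
$$\|S\|_*^2\ll\int_{\mathbb R}|A(\tau)V(\tau)|^2\min(X^{-2},\tau^{-2})\,d\tau.$$
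The mean value bound in (C) shows that the region where $|\tau|>N$ or $|A(\tau)|\le PW^{-31}$ contributes $O(P^2W^{-62})$. By the last part of (C), the remaining set $\mathcal V$ is covered by $N^{o(1)}$ unit intervals.

In $V$, write $x=a_1smp$ as in (5), and fix $a_1,s,M$. Since $(mp,q)=1$, the restriction on $x$ is a combination of characters $\psi(mp)$ modulo $q$, with coefficients bounded by 1.

Uniformity bounds each sum over $m$ by $MW^{-35}$. The sum over $p$ has length at least $N^{7/10}$, so (C) bounds its $L^2(\mathcal V)$ norm by $O(L^{1/2}N^{9/10}/M)$. Summing over $a_1,s,M,\psi$ gives
$$\|V\|_{L^2(\mathcal V)}\ll XL^{3/2}W^{-33}.$$
Hence $\|S\|_*\ll PW^{-31}$, and (8) gives $\Sigma_0\ll XY/W$. ∎

We now use the discrepancy assumption for the first time.

**Lemma 3.** *Under (1), there is $M\in\mathcal M$ such that $\langle\alpha,f\rangle_M<1/3$ for every uniform $\alpha$ on $I_M$.*

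*Proof.* Otherwise, build $v$ from functions with $\langle\alpha_M,f\rangle_M\ge1/3$. Multiplicativity gives
$$\sum_nv(n)f(n)\gg\frac P{\log P}|\mathcal S|\sum_{M\in\mathcal M}M\varrho\frac{N^{9/10}}{ML}\ge XL^{-o(1)}.\tag{9}$$
Let $\nu(m)$ count the distinct prime factors of $m$ in $(P,Z]$. Using Ramaré's weight, with $b$ prime, put
$$f_1(n)=\sum_{\substack{n=bm\\P<b\le Z}}\frac{f(b)f(m)}{1+\nu(m)}.$$
Then $|f_1|\le1$. Moreover $f_1(n)=f(n)$, unless $\nu(n)=0$ or $b^2\mid n$ for some prime $b>P$. As $\nu\ge1$ on the support of $v$, (9) also holds for $f_1$.

Apply Lemma 2 to each dyadic range of $b$, and use Cauchy–Schwarz in $m$. Apply it also to (5), with $B=P$. For $0<|h|\le L$, we obtain
$$\sum_nv(n)f_1(n+h)\ll XL^{-11},\qquad\sum_nv(n)v(n+h)\ll XL^{-11}.$$
Let $H=\lceil L^{1-3\varepsilon/2}\rceil$, and write $u^H(n)=\sum_{j=1}^Hu(n+j)$. Expanding the products gives
$$\sum_nv^H(n)f_1^H(n)\ge HXL^{-o(1)},\qquad\|v^H\|^2\ll HX.\tag{10}$$

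Put $\rho=\log P/\log Z=L^{-1/2+\varepsilon/4+o(1)}$. By the sieve, the integers $n\ll X$ with $\nu(n)=0$ number $O(\rho X)$. Those with $\nu(n)=\nu(n+h)=0$ number $O(\rho^2X)$, uniformly for $0<|h|<H<P$. Since $|f^H|\le2C$,
$$\sum_{n\ll X}|f_1^H(n)|^2\ll X\big(C^2+H\rho+H^2\rho^2+H^2/P\big)\ll HXL^{-\varepsilon/2}.$$
By Cauchy–Schwarz, this contradicts (10). ∎

## 5 Character Structure

**Proposition 1.** *Under (1), there is a real primitive character $\chi$ of modulus $q\le W^2$, possibly with $q=1$, such that*
$$\sum_{\substack{W^2<p\le N^{1/10}\\f(p)\ne\chi(p)}}\frac1p\ll\log\log\log L.$$

*Proof. Step 1: orthogonality.* Let $\mathcal F$ consist of the functions $\psi(n)n^{2\pi ik}$, where $\psi$ is primitive of modulus at most $W^2$ and $k$ is an integer with $|k|\le N^2$.

Fix $\delta_0>0$ and let $N^{\delta_0}\le z\le N$. For distinct $\phi,\phi'\in\mathcal F$, (E) gives
$$\sum_{z<n\le ez}\frac{\phi(n)\overline{\phi'(n)}}n\ll N^{-c}.$$
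Indeed, either the character sum or the integral in the main term vanishes. Applying this at $z/d$ shows that a power saving persists after inserting a sieve weight $\sum_{d\mid n}\lambda_d$, with $|\lambda_d|\le1$ and $d\le\sqrt z$. The fundamental lemma therefore gives
$$\frac1\varrho\sum_{n\in\mathcal R\cap(z,ez]}\frac{\phi(n)\overline{\phi'(n)}}n=1_{\phi=\phi'}+O(e^{-\sqrt L}).\tag{11}$$

We may instead use a nonnegative upper bound sieve weight for the primes, whose logarithmic mass on $(z,ez]$ is $O(1/\log z)$. Bessel's inequality for these two nearly orthogonal systems shows that, whenever $\mathcal T\subset\mathcal F$, $|\mathcal T|\le W^{73}$ and $|c_n|\le1$,
$$\sum_{\phi\in\mathcal T}\Big|\sum_{n\in\mathcal R\cap(z,ez]}\frac{c_n\phi(n)}n\Big|^2\le(1+o(1))\varrho^2,\qquad\sum_{\phi\in\mathcal T}\Big|\sum_{z<p\le ez}\frac{c_p\phi(p)}p\Big|^2\ll\frac1{\log^2z}.\tag{12}$$

*Step 2: removing the large coefficients.* Take $M$ from Lemma 3, and drop it from the inner product notation. Set
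$$\mathcal T=\{\phi\in\mathcal F:|\langle f,\phi\rangle|\ge W^{-36}\},\qquad u=\sum_{\phi\in\mathcal T}\langle f,\phi\rangle\phi,\qquad\alpha=f-u.$$
Applying (12) to subsets of $\mathcal T$ shows that $|\mathcal T|\le2W^{72}$. The set $\mathcal T$ is closed under conjugation, so $\alpha$ is real. By (11), both $\|u\|_M$ and $\|\alpha\|_M$ are at most $1+o(1)$. Also $|\alpha|\le W^{73}$, and $\langle\alpha,\phi\rangle\ll W^{-36}$ for every $\phi\in\mathcal F$.

For $|\tau|\le N$, expand $m^{i\tau}$ on $(M,eM]$ as a Fourier series in $\log m$, truncated at $|k|\le N^2$. The coefficients have absolute sum $O(L)$. By partial summation, the error at $m$ is
$$\ll\min\big(L,\ N^{-2}\operatorname{dist}(\log m,\mathbb Z)^{-1}\big),$$
whose sum with weight $1/m$ is $O(L/M)$. Thus $\alpha$ is uniform. Lemma 3 now implies $\langle f,u\rangle\ge1/2$.

*Step 3: one coefficient is large.* For a small constant $\delta$, let $\nu(m)$ count the distinct prime factors of $m$ in $(M^\delta,M^{1/5}]$. These primes have reciprocal sum $\mu=\log(1/(5\delta))+o(1)$.

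Applying (11) at $z=M/p$ and $z=M/(pp')$ gives the Turán–Kubilius estimate $\|\nu-\mu\|_M^2\le\mu+o(1)$. We can therefore fix $\delta$ so that
$$\langle f\nu,u\rangle\ge\mu/2-\sqrt\mu-o(1)\ge1.$$

Replace $f(m)\nu(m)$ by $\sum_{m=pn}f(p)f(n)$, with $p$ in the same range. Repeated primes cost $o(1)$. Split the range of $p$ into $O(L/\eta)$ intervals $(z,ze^\eta]$. In each, replace the condition $M<pn\le eM$ by $M/z<n\le eM/z$.

This affects only integers $m$ within a factor $e^\eta$ of $M$ or $eM$, each with at most $2/\delta$ representations. By the sieve, (11) and Cauchy–Schwarz, the error is $O(\sqrt\eta/\delta)$. Fix $\eta$ so that this is at most $1/3$. Then (12) gives
$$\frac12\le\frac1\varrho\sum_z\sum_{\phi\in\mathcal T}|\langle f,\phi\rangle|\,\Big|\sum_p\frac{f(p)\overline{\phi(p)}}p\Big|\,\Big|\sum_{n\in\mathcal R}\frac{f(n)\overline{\phi(n)}}n\Big|\ll\max_{\phi\in\mathcal T}|\langle f,\phi\rangle|,$$
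where $p$ and $n$ run over the ranges attached to $z$.

*Step 4: the character is real.* By partial summation, some $\phi\in\mathcal F$ and $y\in[M,eM]$ satisfy
$$\Big|\sum_{m\le y,\ m\in\mathcal R}f(m)\phi(m)\Big|\gg\varrho y.$$
The primes outside $\mathcal R$ have reciprocal sum $\log(1/\varrho)+O(1)$. Hence (D) provides a primitive $\psi$ of modulus at most $W^2$ and $|t|\le N^3$ for which
$$\mathfrak D_0=\sum_{p\le y,\ p\in\mathcal R}\frac{1-f(p)\Re(\psi(p)p^{it})}p$$
satisfies $e^{\mathfrak D_0}\ll\log(1/\varrho)+\mathfrak D_0$. Thus $\mathfrak D_0\ll\log\log\log L$.

Since $1-\Re z^2\le4(1-\Re z)$ for $|z|=1$,
$$\sum_{p\le y,\ p\in\mathcal R}\frac{1-\Re(\psi^2(p)p^{2it})}p\le4\mathfrak D_0.\tag{13}$$
The Euler product now gives
$$|L(1+1/\log y-2it,\psi^2)|\ge(\log N)(\log L)^{-O(1)}.$$
By (E), $\psi^2$ is principal and $|t|<1$. Comparison with the pole of $\zeta$ then gives $|t|\le(\log L)^{O(1)}/L$. Consequently, restoring the primes outside $\mathcal R$ changes (13) by $O(1)$.

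For $|\tau|\le2$, we have
$$\sum_{p\le y}\frac{1-\cos(\tau\log p)}p=\log(1+|\tau|\log y)+O(1).$$
Using this at $2t$ and at $t$ shows that $\sum_{p\le y}(1-\cos(t\log p))/p\le4\mathfrak D_0+O(1)$.

Take $\chi=\psi$ and add this last sum to $\mathfrak D_0$. All terms are nonnegative, and each $p\in\mathcal R$, $p\le y$, with $f(p)\ne\chi(p)$ contributes exactly $2/p$. The primes in $(P,2P]$ have reciprocal sum $o(1)$, so the proposition follows. ∎

## 6 Construction Rule

For a character modified at one ramified prime, nonzero partial sums at separated scales can be added. We need this rule with an explicit dependence on the modulus.

**Lemma 4.** *Let $\chi$ be a real character modulo $q$ whose conductor is divisible by a prime $p$. Given signs $\epsilon_0,\epsilon_1,\dots$, put $\Phi(p^am)=\epsilon_a\chi(m)$ for $p\nmid m$. For every integer $n\ge1$, some $y\le q^{13n}$ satisfies $|\sum_{j\le y}\Phi(j)|\ge n$.*

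*Proof.* Write $S(y)=\sum_{j\le y}\Phi(j)$. The definition of $\Phi$ gives
$$\Phi(z+j)=\Phi(j)\qquad\text{if } p^a\,\|\,j\text{ and }qp^a\mid z.\tag{14}$$

We first find a multiple of $q$, at most $q^5$, at which $S$ is nonzero. Write $q=p^rq'$ with $p\nmid q'$. The conductor does not divide $q'$, so some $1\le u\le q$ has $u\equiv1\pmod{q'}$ and $\chi(u)=-1$.

Choose $p^b\in[q^2,q^3)$. Translate the block $(qm,qm+q]$ containing $p^b$ by $p^b(u-1)$, which is a multiple of $q$. The value at $p^b$ changes sign. Every other element of the block has $p$-part less than $q$, so its value is unchanged by (14). The two block sums differ, and hence $S$ is nonzero at one of the four endpoints.

Now choose a power $w$ of $p$ in $[q^5,q^6)$. Apply the preceding argument to $j\mapsto\Phi(w^ij)$, obtaining a multiple $z_i\le q^5$ of $q$. Complete periods of $\chi$ sum to zero, so
$$S(w^iz_i)=\sum_{j\le z_i}\Phi(w^ij)\ne0.$$
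Among $0\le i<2n$, select $n$ indices for which these integers have the same sign. Since $\sum_{j<i}w^jz_j<2w^i$, (14) shows that
$$S\Big(\sum w^iz_i\Big)=\sum S(w^iz_i),$$
with both sums over the selected indices. The argument of $S$ on the left is at most $2w^{2n}\le q^{13n}$. ∎

## 7 Results

*Proof of Theorem 1.* Assume (1), and take $\chi$ and $q$ from Proposition 1. Call a prime power $p^a$ *defective* if $p\nmid q$ and $f(p^a)\ne\chi(p)^a$. Put $k=\lceil L^{1/2-\varepsilon/2}\rceil$.

The primes in $(k,W^2]$ have bounded reciprocal sum. Therefore
$$\mu:=\sum_{\substack{k<p\le N^{1/10}\\p\text{ defective}}}\frac1p\ll\log\log\log L.\tag{15}$$

**Case 1: at least $k$ primes $p>k$ have a defective power at most $Z$.**

Choose such powers $p_1^{a_1},\dots,p_k^{a_k}$ of distinct primes. Impose the conditions
$$n\equiv0\pmod{q(k!)^2},\qquad n+j\equiv p_j^{a_j}\pmod{p_j^{a_j+1}}\quad\text{for each }j\le k\text{ with }f(j)=-1.$$
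They define a class $r$ modulo some $Q_1$, with $0\le r<Q_1$ and $\log Q_1\ll k\log Z\ll L^{1-3\varepsilon/4}$.

For $n$ in this class, $(n+j)/j\equiv1\pmod{q\,k!}$. A prescribed prime $p_i$ divides $n+j$ only when $i=j$, and its power then cancels the sign $f(j)$. Hence
$$f(n+j)=(-1)^{\#\{p^a\,\|\,n+j\ :\ p\nmid Q_1,\ p^a\text{ defective}\}}\qquad(1\le j\le k).\tag{16}$$

Put $u=\log L$. There are $\gg\log L/\log\log L$ disjoint intervals $(x^{1/u},x]$ with $L^{1-\varepsilon/2}\le\log x\le L/10$. By (15), we can choose one in which the defective primes have reciprocal sum $O(u^{-1/2})$.

We average over $n=r+Q_1m$ with $1\le m\le x$. Note that $n+k\le3Q_1x\le N$. For fixed $j$, each of the following events has probability $O(u^{-1/2})$.

1. A defective prime in $(x^{1/u},x]$, not dividing $Q_1$, divides $n+j$. This follows from the choice of $x$.
2. We have $p^2\mid n+j$ for some $p\le x$ with $p\nmid Q_1$. The probability is $O(1/k+1/\log x)$.
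3. A prime greater than $x$ divides $n+j$. The mean of $\log(n+j)$ is at most $\log x+O(\log Q_1)$. By Mertens' estimate, the primes up to $x$ already account for at least $\log x-O(\log Q_1)$. So the probability is $O(\log Q_1/\log x)=O(L^{-\varepsilon/4})$.

Let $\mathcal P$ be the set of defective primes $p\le x^{1/u}$ not dividing $Q_1$, and let $\nu$ count those dividing $n+j$. Outside the three events, (16) equals $(-1)^\nu$. With $J=\lfloor u/2\rfloor$, Taylor's formula gives
$$\Big|(-1)^\nu-\sum_{i<J}(-2)^i\binom\nu i\Big|\le2^J\binom\nu J.$$
A product $d$ of at most $J$ distinct primes of $\mathcal P$ is at most $\sqrt x$. It divides $n+j$ with probability $1/d+O(1/x)$. Comparing with independent events of probabilities $1/p$, we get
$$\mathbb Ef(n+j)=\prod_{p\in\mathcal P}\Big(1-\frac2p\Big)+O\Big(u^{-1/2}+\frac{(2\mu)^J}{J!}+\frac{2^J}{\sqrt x}\Big).$$
The product is at least $e^{-3\mu}\ge(\log\log L)^{-O(1)}$, which dominates the error. Summing over $j$, we find $n$ with
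$$\sum_{j\le k}f(n+j)\ge k(\log\log L)^{-O(1)}>2C.$$
This contradicts (1).

**Case 2: fewer than $k$ primes $p>k$ have a defective power at most $Z$.**

Let $\mathcal P$ now be the set of all odd primes with a defective power at most $Z$, so that $|\mathcal P|<2k$. Let $G$ be the multiplicative function equal to $-1$ at their defective powers up to $Z$, and to $1$ at all other prime powers. Let $\chi_1$ be the character modulo $q_1=\operatorname{lcm}(2,q)$ induced by $\chi$.

If $q>1$, fix a prime $p_0\mid q$ and put $\Phi(p_0^am)=f(p_0^a)\chi_1(m)$ for $p_0\nmid m$. For $p_0^a>N$, choose the sign arbitrarily. Let $y_0$ be the largest power of $p_0$ not exceeding $Z^{1/10}$, and put $Q_2=q_1y_0$. If $q=1$, put $\Phi=\chi_1$, $y_0=Z^{1/10}$ and $Q_2=2$. In both cases,
$$\Phi(Q_2m+j)=\Phi(j)\qquad(1\le j\le y_0).$$

On $[1,Z]$, the sequence $\Phi G$ is obtained from $f$ by setting to zero the multiples of certain primes dividing $q_1$. By inclusion–exclusion and (1), its partial sums are bounded by $2^{\omega(q_1)}C=CL^{o(1)}$.

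Write $G=1*h$. The multiplicative function $h$ is supported on integers composed of primes in $\mathcal P$, all coprime to $Q_2$. Since $|h(p^a)|\le2$,
$$\sum_d|h(d)|d^{-1/2}\le4^{2k}=Z^{o(1)}.$$
For $j\le y_0$, the mean of $G(Q_2m+j)$ over $1\le m\le Z^{3/4}$ is therefore
$$\sum_{d\le Z}h(d)\Big(\frac1d+O(Z^{-3/4})\Big)=\mathfrak g+O(Z^{-1/4+o(1)}),$$
where
$$\mathfrak g=\prod_{p\in\mathcal P}\Big(1-\frac1p\Big)\sum_{a\ge0}\frac{G(p^a)}{p^a}\ge\prod_{p\in\mathcal P}\Big(1-\frac2p\Big)\gg(\log L)^{-2}.$$
Averaging $\sum_{j\le y}(\Phi G)(Q_2m+j)$ over $m$ gives
$$\Big|\sum_{j\le y}\Phi(j)\Big|\le L^{1/2-\varepsilon+o(1)}\qquad(y\le y_0).$$
For $q=1$ this is false, since $\Phi$ is the indicator of the odd integers. For $q>1$, Lemma 4 produces a partial sum of size
$$\gg\frac{\log y_0}{\log q_1}\ge L^{1/2-\varepsilon/4-o(1)},$$
which is again a contradiction.

Thus (1) is impossible for large $N$. Taking $N=\lceil\exp(C^{1/(1/2-\varepsilon)})\rceil$ for large $C$, and then letting $\varepsilon\to0$, gives the bound on $\mathcal E_2(C)$. ∎

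## 8 Conclusions

The least discrepancy of a multiplicative ±1 sequence of length $N$ lies between $(\log N)^{1/2-o(1)}$ and $O(\log N)$, the upper bound being that of [1]. The same holds for completely multiplicative sequences, so
$$C\ll\log\mathcal E_2(C)\le C^{2+o(1)}.$$
The exponent $1/2$ arises twice in the proof. Lemma 1 needs $(\log Z)^2=o(\log N)$, and Case 1 combines about $C$ prime powers of size about $e^C$.

The result is asymptotic and gives no new numerical value of $\mathcal E_2$. It does not cover non-multiplicative sequences, and it does not decide Conjecture 1.
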